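# The Price of Stable Aggregation in Tensor Decomposition based Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with CP-decomposed layers, the server must merge many tensors of rank $R$ into one tensor of low rank. Averaging the factor matrices is stable but can be arbitrarily inaccurate, while decomposing the averaged tensor is accurate but can jump. This paper asks whether any aggregation rule has both properties. For matrices such a rule exists with no increase in rank. For tensors of order at least three, in a wide range of sizes, no accurate rule of rank $R$ is even continuous. Our main theorem shows that no constant-factor increase in rank suffices: at order four, accuracy and width-independent stability together require rank $R^{2-\epsilon}$. The bound holds for computationally unbounded servers, for outputs of low border rank, and for approximation factors as large as $\exp(R^{\Omega(\epsilon^2)})$. Rank $R^3$ is sufficient.

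## I. Introduction

Federated learning (FL) trains a shared model by repeatedly averaging the models of many clients [2]. Low-rank parametrizations make the uploads cheaper, but an average of low-rank models no longer has low rank. The server therefore needs a substitute for the average.

Wang et al. [1] met this problem in TDPFed, a personalized FL method whose layers are stored in CANDECOMP/PARAFAC (CP) form. They compared two substitutes. *Aggregating Factor Matrix* (AFM) averages each factor separately. *Aggregating Composed Tensor* (ACT) averages the full tensors and decomposes the result. On a fully connected network, whose weights are matrices, the two performed alike. On a convolutional network, ACT reached 74.80% accuracy and AFM reached 91.01%.

Each strategy keeps one property of the true average. AFM is *stable*: one client among $K$ has influence $O(1/K)$. ACT is *accurate*: its error is close to the best possible at the given rank. We ask whether some rule keeps both properties, and how much extra rank it needs. The contributions are the following.

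1) We give a stable and accurate rule of output rank $R^{N-1}$ for tensors of order $N$. In particular, matrices need no extra rank.

2) We prove that, for $N\ge3$ and a wide range of sizes, every accurate rule that preserves the rank is discontinuous. The range includes three of the convolutional layers used in [1].

3) We prove that stable and accurate aggregation needs rank $R^{2-\epsilon}$ at order four, and about $3R/2$ at order three. The order-four bound is the main result. Its proof shows that a stable rule cannot break the symmetry of the client population, and constructs a population whose mean can be compressed only by breaking it.

Section II discusses earlier work and Section III defines the model. Section IV gives the positive result, Section V gives the lower bounds, and Section VI concludes. All proofs are in the Appendix.

## II. Related Works

The choice between averaging factors and averaging products has been studied mostly for matrices, in federated low-rank adaptation. Zhang et al. align the factors by rotations [3], and Chen et al. use a server representation that does not depend on the factorization [4]. Jeon et al. describe a tension between accurate aggregation and continuity of the local factors [5]. These works design particular rules. Our lower bounds cover all rules, and they require stability only of the composed output.

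For tensors, de Silva and Lim showed that a best rank-$R$ approximation may fail to exist [6], and later work gave conditions for existence [7], [8]. We allow outputs of low border rank, so best approximations always exist and the obstruction here is a different one. Beltrán et al. proved that pencil-based CP algorithms are numerically unstable [9], which concerns one family of algorithms and the recovery of the rank-one terms. Kainen et al. ruled out continuous approximation by neural networks within an additive constant of the optimum [10]. That obstruction comes from nonconvexity and does not separate matrices from tensors.

On the positive side, the higher-order SVD [11] and the bicriteria algorithms of Song et al. [12] achieve relative error with rank $O(R^{N-1})$. We know of no earlier lower bound above $R$ on the rank that stability requires.

Symmetry breaking has been observed at local minima of tensor decomposition problems [13] and studied as a consequence of limited model capacity [14]. Carathéodory-type arguments were used to bound approximate ranks in [15]. Our proofs also borrow three classical ideas. Deriving fixed points from concentration of measure is due to Gromov and Milman [16]. Approximating $x^s$ in degree about $\sqrt s$ is due to Newman and Rivlin [17]. The order-three example is the aliasing behind Orszag's 3/2 rule [19].

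## III. Preliminaries & System Model

### A. Preliminaries

Tensors lie in $\mathbb R^{I_1}\otimes\cdots\otimes\mathbb R^{I_N}$, and $\|\cdot\|$ is the Frobenius norm. For factor matrices $\mathbf A=(\mathbf A^{(1)},\dots,\mathbf A^{(N)})$ with columns $a_r^{(n)}$, write
$$[\![\mathbf A]\!]=\sum_{r=1}^R a_r^{(1)}\otimes\cdots\otimes a_r^{(N)},\qquad \|\mathbf A\|_1=\sum_{n,r}\|a_r^{(n)}\|.$$

Let $\Sigma_R$ be the closure of the set of tensors of rank at most $R$. Its elements have *border rank* at most $R$. The best error at rank $R$ is $e_R(W)=\operatorname{dist}(W,\Sigma_R)$.

A *flattening* is the matrix obtained by splitting the modes into row modes and column modes. Its rank is at most the border rank. Applying a linear map to each mode does not increase border rank, and neither does passing from $\mathbb R$ to $\mathbb C$.

### B. System Model

Consider one layer, one round and $K\ge2$ equally weighted clients. Client $k$ uploads factor matrices $\mathbf A_k$ with $R$ columns, each of norm at most one. By telescoping, any two uploads satisfy
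$$\|[\![\mathbf A]\!]-[\![\mathbf A']\!]\|\le\|\mathbf A-\mathbf A'\|_1. \tag{1}$$
The true average is $\overline W=\frac1K\sum_k[\![\mathbf A_k]\!]$.

A *rule of output rank $R'$* is any map $\Psi$ from $K$-tuples of uploads to $\Sigma_{R'}$. It may use unlimited computation and fixed side information, such as the previous global model. We consider two properties.

- **Accuracy.** $\Psi$ is *$C$-accurate* if, for all uploads,
$$\|\Psi(\mathbf A_1,\dots,\mathbf A_K)-\overline W\|\le C\,e_R(\overline W).$$

- **Stability.** $\Psi$ is *$L$-stable* if, for all uploads,
$$\|\Psi(\mathbf A_1,\dots,\mathbf A_K)-\Psi(\mathbf A_1',\dots,\mathbf A_K')\|\le\frac LK\sum_k\|\mathbf A_k-\mathbf A_k'\|_1.$$

AFM returns $[\![\frac1K\sum_k\mathbf A_k]\!]$ and is $1$-stable by (1). It is not accurate: if two clients hold the same tensor, with the signs of two factors reversed, their aggregate is zero. ACT with an exact solver returns a point of $\Sigma_R$ nearest to $\overline W$, and is $1$-accurate.

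## IV. A Stable and Accurate Aggregation Strategy

The rule combines the higher-order SVD [11] with singular value thresholding [20]. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the mode-$n$ unfolding of $W$, padded with zeros. Define $\Phi_n(W)$ by replacing each $\sigma_i$ with $\max\{\sigma_i-\sigma_{R+1},0\}$. The server returns
$$\Psi=\Phi_{N-1}\circ\cdots\circ\Phi_1(\overline W). \tag{2}$$

**Theorem 1.** *The rule (2) is $(N-1)\sqrt{R+1}$-accurate and $(1+\sqrt R)^{N-1}$-stable. Its output has CP rank at most $\prod_{n<N}\min\{I_n,R\}$.*

*Proof.* See Appendix B.

The two constants depend on neither the mode sizes nor $K$. The output rank is at most $R$ for a fully connected layer, $9R$ for a $3\times3$ convolutional layer, and $R^3$ for a general tensor of order four.

## V. Lower Bound Analysis

### A. Aggregation at the Same Rank

We first show that a continuous accurate rule would make $\Sigma_R$ convex along certain lines. The following lemma is proved in Appendix C.

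**Lemma 1.** *Suppose that a continuous $C$-accurate rule of output rank $R$ exists. If $U$ has rank one and both $X+U$ and $X-U$ have rank at most $R$, then $X\in\Sigma_R$.*

Matrices have this property, because minors are affine along rank-one directions. Tensors do not.

**Theorem 2.** *Let $N\ge3$, $I_3\ge2$ and*
$$2\le R\le\min\{(I_1-1)(I_2-1),\ I_3\cdots I_N\}.$$
*Then, for every $K\ge2$ and every finite $C$, no $C$-accurate rule of output rank $R$ is continuous.*

*Proof.* See Appendix D.

**Remark 1.** The modes may be listed in any order. At compression rate 2, the layers conv 2, conv 3 and conv 4 of [1] have $R=90$, $186$ and $378$. Taking a spatial mode and the larger channel mode as the first two, the theorem covers ranks up to $96$, $192$ and $384$ respectively. Thus no choice of CP solver makes ACT both accurate and continuous on these layers.

### B. Aggregation at a Larger Rank

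Put $M=\min\{I_1,\dots,I_N,K\}$. We say that $(N,R,R',C)$ *forces instability* if there is $c>0$ such that, whenever $M\ge1/c$, every $C$-accurate and $L$-stable rule of output rank $R'$ has
$$L\ge c\sqrt M.$$
In that case no stability constant works for all widths and numbers of clients, however badly it is allowed to depend on $R$.

The next three lemmas are proved in Appendices E–G. A group acting on a space $H$ acts on $H^{\otimes N}$ through all modes at once.

**Lemma 2** (Stability forces symmetry). *Let a group $G$ act orthogonally on a finite-dimensional Euclidean space $H$. Let $\varphi$ be a random vector in the unit ball of $H$ with $G$-invariant law, and put $T=\mathbb E\,\varphi^{\otimes N}$. Suppose that no $G$-invariant tensor $Y$ of border rank at most $R'$ satisfies $\|Y-T\|\le C\,e_R(T)$. Then $(N,R,R',C)$ forces instability.*

We apply Lemma 2 to the following population. Fix integers $q,m\ge1$ and write $D_j=\binom{j+q}{q}$. Let $H$ be $\operatorname{Sym}^m(\mathbb C^{q+1})$, regarded as a real space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, and let $G=U(q+1)$. For $z$ uniform on the unit sphere of $\mathbb C^{q+1}$, put
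$$\varphi=z^{\otimes m}\in H,\qquad T=\mathbb E\,\varphi^{\otimes4}, \tag{3}$$
where the fourth power is taken over $\mathbb R$. Each client thus holds one real rank-one tensor.

**Lemma 3** (The mean is compressible). *For $T$ in (3), every integer $t\ge1$ and every $R\ge3D_t^2$,*
$$e_R(T)^2\le 8D_{2m}\,e^{-t^2/(4m)}\,\|T\|^2,\qquad T\ne0.$$

**Lemma 4** (Invariant tensors are not). *Every nonzero $U(q+1)$-invariant tensor in $H^{\otimes4}$ has border rank at least $(m/2)^{2q-1}/(q!)^2$.*

Taking $t$ slightly above $\sqrt m$, Lemma 3 approximates $T$ at rank about $m^q$. By Lemma 4, an invariant approximation needs rank about $m^{2q-1}$. This gap gives the main theorem.

**Theorem 3** (The price of stability).

*(a) For every integer $q\ge3$ there is $R_0$ such that $(N,R,R',C)$ forces instability whenever*
$$N\ge4,\qquad R\ge R_0,\qquad R'\le R^{2-2/q},\qquad C\le\exp\big(R^{1/(3q^2)}\big).$$

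*(b) For every finite $C$, the tuple $(N,R,R',C)$ forces instability whenever $N\ge3$, $R\ge3$ and $R'\le3\lfloor(R-1)/2\rfloor$.*

*Proof.* See Appendix H.

**Remark 2.** The theorem also concerns tensor compression outside FL. Let $\Phi$ be an $L$-Lipschitz map into $\Sigma_{R'}$ that fixes every tensor of rank at most $R$. Then $\Phi(\overline W)$ is an $L$-stable and $(L+1)$-accurate rule. So for $R\ge R_0$ and large mode sizes at order four, either $R'>R^{2-2/q}$ or $L+1>\exp(R^{1/(3q^2)})$. For matrices, $R'=R$ and $L=1+\sqrt R$ suffice.

**Remark 3.** Part (a) is proved with flattenings, and the exponent 2 is the limit of that method at order four. Indeed, if $\Phi_4$ is appended to (2), every flattening of the output has rank at most $R^2$.

## VI. Conclusion

Stable and accurate aggregation costs no extra rank for matrices and nearly quadratic rank for tensors of order four. For wide layers, the least sufficient rank lies between $R^{2-o(1)}$ and $R^3$ at order four, and between about $3R/2$ and $R^2$ at order three. We have not closed these gaps, and the constant $c$ comes from a compactness argument and is not explicit.

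The quadratic bound needs four large modes, so it does not apply to $3\times3$ kernels, for which Theorems 1 and 2 are the relevant results. All lower bounds concern worst-case uploads. They match the contrast between the two experiments in [1], but we do not claim that they explain it.

## Appendix

### A. Some Useful Results

We use the following published results.

**Proposition 1** (Generalized trisecant lemma [21, Ch. 1]; see also [22, Ch. III]). *Let $\mathcal X$ be an irreducible complex projective variety contained in no hyperplane, and let $R\le\operatorname{codim}\mathcal X$. Then $R$ general points of $\mathcal X$ are linearly independent. Their span meets $\mathcal X$ only in these points, and meets the tangent space at each of them only in that point.*

**Proposition 2** ([16], [23, Ch. 5]). *There is an absolute constant $c_0$ such that, for $M\ge3$, every function on $SO(M)$ that is $\Lambda$-Lipschitz in the Frobenius norm has variance at most $c_0\Lambda^2/M$ under Haar measure.*

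**Proposition 3** ([17], [18, Ch. 3]). *For positive integers $s,t$ there is a polynomial $p$ of degree at most $t$ with $|x^s-p(x)|\le2e^{-t^2/(2s)}$ on $[-1,1]$.*

**Proposition 4** (First fundamental theorem [24, Ch. 5]). *A polynomial in several vectors and covectors that is invariant under $GL_{q+1}(\mathbb C)$ is a polynomial in their pairings.*

**Proposition 5** (Strassen [25]). *A third-order tensor that has $n\times n$ slices $\mathrm{Id}$, $X_1$ and $X_2$ has complex border rank at least $n+\frac12\operatorname{rank}(X_1X_2-X_2X_1)$.*

### B. Proof of Theorem 1

The tensor $\Phi_n(W)$ is obtained by multiplying mode $n$ of $W$ by a matrix of operator norm at most one. Hence $\Phi_n$ increases neither $e_R$ nor the rank of any unfolding. The output of (2) therefore has mode-$n$ rank at most $\min\{I_n,R\}$ for each $n<N$. Expanding it in bases of these $N-1$ subspaces gives the bound on the CP rank.

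By the Eckart–Young theorem,
$$\|\Phi_n(W)-W\|^2=R\sigma_{R+1}^2+\sum_{i>R}\sigma_i^2\le(R+1)\,e_R(W)^2.$$
Adding the errors of the $N-1$ steps gives the accuracy bound.

Let $S_\tau$ denote soft thresholding of singular values at a fixed level $\tau$. It is the proximal map of $\tau$ times the nuclear norm [20], so it is $1$-Lipschitz. Let $\tau\le\tau'$ be the thresholds that $\Phi_n$ uses for $W$ and $W'$. Weyl's inequality gives $\tau'-\tau\le\|W-W'\|$, and at most $R$ singular values of $W$ exceed $\tau$. Thus
$$\|S_\tau W-S_{\tau'}W'\|\le\|S_\tau W-S_{\tau'}W\|+\|W-W'\|\le(\sqrt R+1)\|W-W'\|.$$
Composing the steps and using (1) gives the stability bound. ∎

### C. Proof of Lemma 1

Write $U=u_1\otimes\cdots\otimes u_N$ and fix $0<\varepsilon<1$. Let $\Delta$ be the tensor product of the maps that multiply $u_n$ by $\varepsilon$ and fix $u_n^\perp$. Then $\Delta$ is symmetric, preserves rank and border rank, and satisfies $\Delta U=\varepsilon^NU$. Its eigenvalues on $U^\perp$ are at least $\varepsilon^{N-1}$.

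For $s\in[-1,1]$, let clients 1 and 2 hold $\kappa(1+s)\Delta(X+U)$ and $\kappa(1-s)\Delta(X-U)$, and let the others hold zero. Use fixed decompositions with all scalars absorbed in the first factor. For small $\kappa>0$ these uploads are admissible, and they are continuous in $s$. Their average is $\frac{2\kappa}K\Delta(X+sU)$.

Write the output of the rule as $\frac{2\kappa}K\Delta Y_s$. Then $Y_s\in\Sigma_R$ is continuous in $s$. Comparing with the nearer of the tensors $\Delta(X\pm U)$, accuracy gives
$$\|\Delta(Y_s-X-sU)\|\le C(1-|s|)\,\varepsilon^N\|U\|. \tag{4}$$

In particular $Y_{\pm1}=X\pm U$. By the intermediate value theorem, $Y_s-X\in U^\perp$ for some $s$. Projecting onto $U^\perp$ in (4) gives $\|Y_s-X\|\le C\varepsilon\|U\|$. Since $\varepsilon$ is arbitrary and $\Sigma_R$ is closed, $X\in\Sigma_R$. ∎

### D. Proof of Theorem 2

We construct $X$ and $U$ that violate Lemma 1.

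*Step 1: a subspace with too few real rank-one matrices.* The variety of complex rank-one $I_1\times I_2$ matrices has codimension $(I_1-1)(I_2-1)\ge R$. Consider the tuples $(Z,\overline Z,w_3,\dots,w_R)$ in which
$$Z=(x_1+iy_1)\otimes(x_2+iy_2),$$
the $x_n,y_n$ are real vectors, and the $w_r$ are real rank-one matrices. These tuples are Zariski dense among all $R$-tuples of rank-one matrices, because a polynomial that vanishes on all conjugate pairs and real arguments is zero. Choose one to which Proposition 1 applies, normalize $\|w_r\|=1$, and put
$$E=\operatorname{span}_{\mathbb R}\{\operatorname{Re}Z,\operatorname{Im}Z,w_3,\dots,w_R\}.$$

Then $\dim E=R$. Since $Z$ and $\overline Z$ are independent, neither is a multiple of a real matrix. So the only rank-one matrices in $E$ are multiples of the $w_r$. Moreover, $E$ meets the tangent space to the rank-one matrices at $w_r$ only in $\mathbb Rw_r$.

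*Step 2: the segment.* Let $x_3,y_3$ be two standard basis vectors of $\mathbb R^{I_3}$. Let $b$ be a standard basis tensor of modes $4,\dots,N$, omitted if $N=3$. Choose distinct standard basis tensors $b_3,\dots,b_R$ of modes $3,\dots,N$, other than $x_3\otimes b$ and $y_3\otimes b$. This is possible because $R\le I_3\cdots I_N$. Expand
$$g(s)=(x_1+sy_1)\otimes(x_2+sy_2)\otimes(x_3+sy_3)\otimes b=g_0+sg_1+s^2g_2+s^3g_3,$$
and define
$$X=g_0-g_2+\sum_{r=3}^Rw_r\otimes b_r,\qquad U=\tfrac52g_3.$$
The tensor $U$ has rank one. The identity
$$\tfrac43\,g(\mp\tfrac12)-\tfrac13\,g(\mp2)=g_0-g_2\pm\tfrac52g_3$$
shows that $X\pm U$ have rank at most $R$.

*Step 3: the midpoint is not in $\Sigma_R$.* We have
$$g_0-g_2=\operatorname{Re}g(i)=\operatorname{Re}Z\otimes x_3\otimes b-\operatorname{Im}Z\otimes y_3\otimes b.$$
So the flattening of $X$ with row modes $1,2$ has column space $E$.

Suppose that tensors $X_j$ of rank at most $R$ converge to $X$. For large $j$ the same flattening of $X_j$ has rank exactly $R$. Its column space $E_j$ is then spanned by $R$ linearly independent real rank-one matrices of unit norm, and $E_j\to E$.

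After passing to a subsequence and changing signs, each of these $R$ matrices converges to one of $w_3,\dots,w_R$. This is impossible if $R=2$. Otherwise two of them, $v_j\ne v_j'$, have the same limit $w_r$. Any limit point of $(v_j-v_j')/\|v_j-v_j'\|$ is a unit vector of $E$ that is tangent at $w_r$ to the manifold of unit rank-one matrices. It is therefore orthogonal to $w_r$, which contradicts Step 1. Hence $X\notin\Sigma_R$. ∎

### E. Proof of Lemma 2

Suppose that the conclusion fails. Then there is a sequence of $C$-accurate, $L$-stable rules of output rank $R'$ along which $M\to\infty$ and $L^2/M\to0$. Consider one of them with $M>\dim H+2$, and regard $\mathbb R^M$ as a subspace of each $\mathbb R^{I_n}$.

Let $Q:H\to\mathbb R^M$ be a uniformly random isometry, given by the first $\dim H$ columns of a Haar matrix in $SO(M)$. Let $\varphi_1,\dots,\varphi_K$ be copies of $\varphi$, independent of each other and of $Q$. Client $k$ uploads $Q\varphi_k$ as the first column of every factor, with all other columns zero. Put
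$$T_K=\frac1K\sum_k\varphi_k^{\otimes N},\qquad Y=(Q^{\mathsf T})^{\otimes N}\,\Psi(\mathbf A_1,\dots,\mathbf A_K)\in H^{\otimes N}.$$
Then $\overline W=Q^{\otimes N}T_K$, and $Y$ always has border rank at most $R'$.

*The mean of $Y$ is invariant.* For $g\in G$, replace $Q$ by $Qg^{-1}$ and each $\varphi_k$ by $g\varphi_k$. This changes neither the joint law nor the uploads, and it turns $Y$ into $g^{\otimes N}Y$. Hence $\mathbb EY$ is $G$-invariant.

*The mean of $Y$ is accurate.* Since $e_R(\overline W)\le e_R(T_K)\le1$, accuracy gives $\|Y-T_K\|\le C\,e_R(T_K)$ and $\|\Psi\|\le1+C$. Also $\mathbb ET_K=T$ and $\mathbb E\|T_K-T\|\le K^{-1/2}$. As $e_R$ is $1$-Lipschitz,
$$\|\mathbb EY-T\|\le C\big(e_R(T)+K^{-1/2}\big). \tag{5}$$

*The tensor $Y$ concentrates.* Replacing $Q$ by $Q'$ moves each upload by at most $N\|Q-Q'\|$. It moves $(Q^{\mathsf T})^{\otimes N}$ by at most the same amount in operator norm. So $Y$ is $N(L+C+1)$-Lipschitz in $Q$. Replacing one $\varphi_k$ moves $Y$ by at most $2NL/K$. Applying the Efron–Stein inequality and Proposition 2 to each coordinate gives
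$$\mathbb E\|Y-\mathbb EY\|^2\le(\dim H)^N\left(\frac{c_0N^2(L+C+1)^2}{M}+\frac{2N^2L^2}{K}\right).$$

The right side tends to zero along the sequence, so $e_{R'}(\mathbb EY)\to0$. By (5), the means $\mathbb EY$ are bounded in the fixed space $H^{\otimes N}$. Any limit point is $G$-invariant, has border rank at most $R'$, and lies within $C\,e_R(T)$ of $T$. This contradicts the hypothesis. ∎

### F. Proof of Lemma 3

For a unit vector $z$, let $u(z)$ be the average over $\theta$ of the real tensor $(e^{i\theta}z^{\otimes m})^{\otimes4}$. This tensor is a trigonometric polynomial in $\theta$ with frequencies $0,\pm2,\pm4$. So $u(z)$ equals the average over $\theta\in\{0,\pi/3,2\pi/3\}$ and has rank at most 3.

The law of $\varphi$ is invariant under phases, so $T=\int u\,d\sigma$, where $\sigma$ is the uniform measure on the sphere. Since $\cos^4\theta$ has mean $3/8$,
$$\langle u(z),u(w)\rangle=\tfrac38|\langle z,w\rangle|^{4m}. \tag{6}$$
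Under $\sigma$, the variable $|\langle z,w\rangle|^2$ has the $\mathrm{Beta}(1,q)$ law, whose $j$-th moment is $1/D_j$. Hence $\|T\|^2=3/(8D_{2m})$.

The operators $(zz^*)^{\otimes t}$ are Hermitian of trace one on $\operatorname{Sym}^t(\mathbb C^{q+1})$, so they lie in a real affine space of dimension $D_t^2-1$. By Carathéodory's theorem, some probability measure $\mu$ on at most $D_t^2$ unit vectors gives them the same mean as $\sigma$ does. Put $\lambda=\mu-\sigma$. For $0\le j\le t$, the function $|\langle z,w\rangle|^{2j}$ of the unit vector $z$ is linear in $(zz^*)^{\otimes t}$. Therefore
$$\int|\langle z,w\rangle|^{2j}\,d\lambda(z)=0\quad\text{for every }w. \tag{7}$$

The tensor $S=\int u\,d\mu$ has rank at most $3D_t^2\le R$. Take $p$ from Proposition 3 with $s=2m$, and write $x=|\langle z,w\rangle|^2$. The total variation of $\lambda$ is at most 2, so (6) and (7) give
$$\|S-T\|^2=\frac38\iint\big(x^{2m}-p(x)\big)\,d\lambda(z)\,d\lambda(w)\le3e^{-t^2/(4m)}.$$
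Dividing by $\|T\|^2$ proves the lemma. ∎

### G. Proof of Lemma 4

Put $V=\operatorname{Sym}^m(\mathbb C^{q+1})$. The complexification of $H$ is $V\oplus V^*$, so an invariant tensor $Y\ne0$ splits into 16 invariant components. Invariance under scalar matrices leaves only those with two factors $V$ and two factors $V^*$. Let $B$ be a nonzero component. It is obtained from $Y$ by a linear map on each mode, so its flattening ranks are lower bounds on the border rank of $Y$.

After reordering the modes, regard $B$ as a polynomial $B(x,y,z,w)$ in vectors $x,z$ and covectors $y,w$, homogeneous of degree $m$ in each. It is invariant under $U(q+1)$, and hence under its Zariski closure $GL_{q+1}(\mathbb C)$. Proposition 4 and a comparison of degrees give
$$B=\sum_{j=0}^mc_j\,P_1^{m-j}P_2^{\,j},\qquad P_1=(y\cdot x)(w\cdot z),\quad P_2=(w\cdot x)(y\cdot z).$$

For a polynomial $F$, let $\rho(F)$ be the least number of terms in an expression $F=\sum_if_i(x,y)\,g_i(z,w)$. This is the rank of the flattening $(x,y\mid z,w)$. Multiplication by $P_1$ does not change $\rho$, since it is an injective linear map on each side of the flattening.

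Let $a$ be the largest index with $c_a\ne0$. Then
$$B=P_1^{m-a}\big(c_aP_2^{\,a}+P_1B'\big),$$
where $B'$ is homogeneous of degree $a-1$ in each variable. If $a=0$, set $B'=0$ and $D_{-1}=0$. The multinomial expansion
$$P_2^{\,a}=\sum_{|\alpha|=|\beta|=a}\binom a\alpha\binom a\beta\,(x^\alpha y^\beta)(w^\alpha z^\beta)$$
shows that $\rho(P_2^{\,a})=D_a^2$. Counting monomials in $x,y$ gives $\rho(P_1B')=\rho(B')\le D_{a-1}^2$. Hence
$$\rho(B)\ge D_a^2-D_{a-1}^2\ge\binom{a+q-1}{q-1}D_a\ge\frac{a^{2q-1}}{(q!)^2}.$$

Exchanging $y$ and $w$ exchanges $P_1$ and $P_2$. So the flattening $(x,w\mid z,y)$ satisfies the same bound with $a$ replaced by
$$a'=\max\{m-j:c_j\ne0\}\ge m-a.$$
One of $a$ and $a'$ is at least $m/2$. ∎

### H. Proof of Theorem 3

A rule of order $N$ gives a rule of any lower order with the same $R'$, $C$ and $L$. To obtain it, fill all columns of the extra factors with a fixed unit vector, and contract the output with that vector in the extra modes. So we may take $N=4$ in (a) and $N=3$ in (b).

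*(a)* Use the population (3) with
$$t=\big\lfloor(R/3)^{1/(2q)}\big\rfloor-1,\qquad m=\big\lfloor t^{2-1/q}\big\rfloor.$$
Implied constants below depend only on $q$. Since $D_t\le(t+1)^q$, we have $3D_t^2\le R$. Moreover,
$$D_{2m}=O(R),\qquad t^2/m\ge t^{1/q}=\Omega\big(R^{1/(2q^2)}\big).$$
Lemma 3 now gives
$$\frac{C^2e_R(T)^2}{\|T\|^2}\le O(R)\exp\Big(2R^{1/(3q^2)}-\Omega\big(R^{1/(2q^2)}\big)\Big)<1$$
for large $R$. So every $Y$ within $C\,e_R(T)$ of $T$ is nonzero. If $Y$ is also invariant, Lemma 4 shows that its border rank is
$$\Omega\big(m^{2q-1}\big)=\Omega\big(R^{2-2/q+1/(2q^2)}\big).$$
This exceeds $R^{2-2/q}$ for large $R$, so Lemma 2 applies.

*(b)* Put $h=\lfloor(R-1)/2\rfloor$. Let $H$ be the real space of sequences $(x_j)_{|j|\le h}$ with $x_{-j}=\overline{x_j}$, whose complexification is $\mathbb C^{2h+1}$. The circle acts by $x_j\mapsto e^{ij\theta}x_j$. For $0<\varepsilon\le\frac12$ and uniform $\theta$, take $\varphi_j=\frac12\varepsilon^{|j|}e^{ij\theta}$, so that $\|\varphi\|\le1$. Then $T=\mathbb E\,\varphi^{\otimes3}$ has entries
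$$T(j_1,j_2,j_3)=\tfrac18\,\varepsilon^{|j_1|+|j_2|+|j_3|}\,\mathbf 1[j_1+j_2+j_3=0].$$
Averaging over $R$ equally spaced angles instead gives a tensor of rank at most $R$, with the same formula and the sum taken modulo $R$. Hence $e_R(T)=O(\varepsilon^R)$ as $\varepsilon\to0$.

Suppose that for every $\varepsilon$ some invariant $Y_\varepsilon\in\Sigma_{R'}$ lies within $C\,e_R(T)$ of $T$. By invariance, its entries vanish unless $j_1+j_2+j_3=0$. For the remaining entries,
$$|j_1|+|j_2|+|j_3|=2\max_n|j_n|\le2h<R.$$
Multiply coordinate $j$ of each mode by $2\varepsilon^{-|j|}$ and let $\varepsilon\to0$. The rescaled $Y_\varepsilon$ converge to $T_0=\mathbf 1[j_1+j_2+j_3=0]$, so $T_0$ has border rank at most $R'$.

After reversing the second index, the slices of $T_0$ at $j_3=0,h,-h$ are $\mathrm{Id}$, $J$ and $J^{\mathsf T}$, where $J$ is the $(2h+1)\times(2h+1)$ shift by $h$. The commutator of $J$ and $J^{\mathsf T}$ is diagonal with $2h$ nonzero entries. Proposition 5 gives $R'\ge3h+1$, contrary to assumption. So the hypothesis of Lemma 2 holds for some $\varepsilon$. ∎
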